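# Adam Spikes to Height η²/(1−β₂) on Smooth Polyak–Łojasiewicz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss spikes in Adam have been attributed to a second moment that keeps decaying after training has become unstable. Bai et al. (2025) divided this process into five stages and proved a qualitative version for a scalar quadratic without momentum. We prove the five stages for bias-corrected Adam with any momentum $\beta_1\in[0,1)$, in any dimension, on smooth losses satisfying a Polyak–Łojasiewicz inequality. The loss may be non-convex and its minimizers need not be isolated. The result holds for small learning rates $\eta$ and $\eta^2\lesssim 1-\beta_2\lesssim\eta$, outside a set of $\beta_2$ of measure at most $e^{-1/(2\sqrt\eta)}$. The loss first falls below $e^{-c/(1-\beta_2)}$. The stability threshold is then violated for $\Theta(1/(1-\beta_2))$ consecutive steps, and the loss rises to $\Theta(\eta^2/(1-\beta_2))$ before subsiding. In one dimension we also determine the limiting factor by which the threshold is overshot. It depends only on $\beta_1$, and is about $6.30$ for $\beta_1=0$ and $1.60$ for $\beta_1=0.9$.

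## 1. Introduction

A run of Adam (Kingma & Ba, 2015) can reduce the loss for thousands of steps and then lose many orders of magnitude of progress. This happens even with exact gradients and a small learning rate.

Bai et al. (2025) trace such spikes to a *decoupling* of the second moment $v_t$ from the squared gradient. When gradients are small, $v_t$ decays at rate $\beta_2$ and carries the preconditioned Hessian past its stability threshold. Their main theorem describes five stages of this process for $L(\theta)=\theta^2/2$ and a simplified recursion with $\beta_1=0$. It does not determine the height of the spike or the duration of the instability. They list the absence of a proof for high-dimensional non-convex losses as a limitation.

Two difficulties arise beyond their setting. First, with momentum the linearized dynamics retain contracting directions however large the step size becomes. Crossing the threshold therefore need not produce a spike. Second, the preconditioner and the Hessian do not commute and both change over time, so the eigendirections cannot be followed separately.

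We handle the first difficulty by relating a run that fails to spike to a near-zero eigenvalue of a discrete Schrödinger operator, and showing that few values of $\beta_2$ produce one. We handle the second by tracking the growth rate of the whole state.

The contributions are as follows.

(i) We prove the five stages for Adam with momentum, bias correction and the standard initialization, on smooth Polyak–Łojasiewicz (PL) losses in any dimension. Decoupling is derived from the dynamics (see Sec. 4 and Thm. 5.1).

(ii) We give matching upper and lower bounds for the time of the spike, the duration of the instability and the height $\eta^2/(1-\beta_2)$ (see Thm. 5.1).

(iii) In one dimension, we find the exact leading constants for the overshoot, the delay and the loss at the threshold crossing. They do not depend on the loss or the initial point (see Thm. 5.2).

## 2. Related Works

**Edge of Stability.** Cohen et al. (2022) identified the stability threshold for adaptive methods. Fong & Yang (2026) prove restoring behavior around this threshold on rank-one and diagonal quadratics with momentum, and on general objectives without momentum. They also construct trajectories with momentum that contract while staying above the threshold. Their results control the curvature along a run. Ours gives the size of the resulting spike, and shows that in our regime contraction without a spike is rare under the standard initialization.

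**Dynamics of Adam and RMSProp.** Bock & Weiß (2022) study limit cycles of Adam. Loh et al. (2026) prove instability of the minimizer, trapping bounds and existence of period-two orbits for RMSProp on positive definite quadratics. Bai et al. (2026) analyze Adam on degenerate polynomials and contrast this with the quadratic case.

**Loss Spike Analysis.** Ma et al. (2022) describe how the momentum parameters select oscillations or spikes. Tang et al. (2026) map this dependence empirically and analyze scalar superquadratic models. The decoupling mechanism and the five stages are due to Bai et al. (2025), the work closest to ours.

**Delayed Bifurcations and Spectral Methods.** Delayed loss of stability and its integral balance law are classical (Neishtadt, 1987; Baesens, 1991). Theorem 5.2 is a law of this type. Our estimate of the exceptional set combines the eigenvalue monotonicity argument of Wegner (1981) with a Birman–Schwinger reduction. The growth argument uses a stopping time in the spirit of Pliss (1972) and a discrete form of the three-interval argument of Simon (1983). We prove the versions we need.

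## 3. Adam and Its Stability Threshold

**Adam Algorithm.** Write $L_t=L(\theta_t)$ and $g_t=\nabla L(\theta_t)$. Starting from $\theta_1\in\mathbb R^d$ and $m_0=v_0=0$, full-batch Adam computes
$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,
$$
$$
\theta_{t+1}=\theta_t-D_t\hat m_t,\qquad D_t=\operatorname{diag}\Big(\frac{\eta}{\sqrt{\hat v_t}+\varepsilon}\Big),
$$
where $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$. We abbreviate
$$
b=\beta_1,\qquad \delta=1-\beta_2,\qquad h=\log(1/\beta_2),\qquad \sigma=\eta/\sqrt\delta .
$$

**Preconditioned Hessian.** Let $\rho(z)$ be the largest modulus of a root of
$$
r^2-(1+b-z)r+b=0. \tag{1}
$$
This is the growth factor, for frozen $D_t$ and Hessian, of a mode in which $(1-b)D_t\nabla^2L$ has eigenvalue $z$. We have $\rho<1$ on $(0,z_c)$, where $z_c=2(1+b)$. Beyond $z_c$, the function $\rho$ increases from $1$. Define the normalized sharpness
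$$
\Lambda_t=\frac{1-b}{z_c(1-b^t)}\,\lambda_{\max}\big(D_t\nabla^2L(\theta_t)\big).
$$
The condition $\Lambda_t>1$ is the criterion $\lambda_{\max}(\hat H_t)>2/\eta$ of Bai et al. (2025).

**Assumption 3.1.** The loss $L:\mathbb R^d\to[0,\infty)$ is $C^3$. With $\mathcal S=\{\theta:L(\theta)\le L(\theta_1)\}$:

- (A1) The second and third derivatives of $L$ are bounded within distance $1$ of $\mathcal S$.
- (A2) $|\nabla L|^2\ge2\mu L$ on $\mathcal S$, for some $\mu>0$.
- (A3) No coordinate of $\nabla L(\theta_1)$ is zero.

Conditions (A1) and (A2) hold for every convex quadratic with minimum value zero, including singular ones. They also allow non-convex losses with a manifold of minimizers, such as $(|\theta|^2-1)^2$ with $L(\theta_1)<1$.

**Parameter Range.** Fix $b\in[0,1)$ and any $K\ge1$. We consider
$$
0<\eta\le\eta_0,\qquad 0\le\varepsilon\le c_0\eta,\qquad \eta^2/c_0\le\delta\le K\eta, \tag{2}
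$$
where $c_0\le1$ and $\eta_0$ are small constants. This includes the scaling $\delta=\eta$ of the usual defaults. A bound $\varepsilon=O(\eta)$ is needed for the threshold to be reachable, since $\|D_t\|\le\eta/\varepsilon$.

Assumption 3.1 and (2) are in force throughout. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $L,\theta_1,b,K$. They never depend on $\eta,\delta,\varepsilon$. The notation $o(1)$ refers to $\eta\to0$.

A quantity is *negligible* if it is $O(e^{-c/h})$. We also set $\chi=e^{-1/\sqrt\eta}$. Since $\delta\le h\le2\delta\le 2K\eta$, a negligible quantity stays negligible when divided by fixed powers of $\eta$ and $\chi$.

## 4. Loss Spike Analysis Beyond Quadratics

### 4.1 Decoupling from the Standard Initialization

Write $\hat v_t=S_t/W_t$, where
$$
S_t=\sum_{s=1}^te^{hs}g_s^2,\qquad W_t=\sum_{s=1}^te^{hs}=\frac{e^{ht}-1}{\delta}.
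$$
Decoupling means that $S_t$ has essentially stopped changing. Define the reference step size and its passage times by
$$
\alpha_t=\eta\sqrt{1+\eta W_t},\qquad N_B=\max\{t:\alpha_t\le B\}.
$$

**Proposition 4.1** (see App. A.2 for proof). *For every sufficiently small constant $a>0$, all $t\le N_a$ and all coordinates $i$,*
$$
S_{t,i}\asymp\min(t,1/\eta),\qquad D_{t,ii}\asymp\alpha_t,\qquad L_{t+1}\le(1-c\alpha_t)L_t,
$$
$$
|\hat m_t-g_t|+|g_{t+1}-g_t|\le C\alpha_t|g_t|.
$$
*The constants in these bounds do not depend on $a$.*

Fix a small $a$, and put $n=N_{a/2}$ and $t_1=N_a$. The gradient is already negligible at time $n$. The rest of the analysis takes place in *windows* $[n,N_B]$ with $B$ constant, which have length $O(1/h)$.

### 4.2 The Total Loss in a Window

**Proposition 4.2** (see App. A.3 for proof). *Fix $B\ge a$, and let $c_0,\eta_0$ be small enough. Then $\theta_t\in\mathcal S$ and $v_{t,i}\asymp\eta^2$ throughout $[n,N_B]$, and*
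$$
\sum_{t=n}^{N_B}L_t\le C\sigma^2 .
$$

This bound limits both the height and the width of a spike.

### 4.3 Instability Is Excited for Most Values of β₂

Let $Z_t=(m_t,m_{t-1})$, so that $|g_t|\le C|Z_t|$. For $\kappa>0$ let
$$
T_\kappa=\inf\{t\ge n:|Z_t|>e^{-\kappa/h}\}.
$$

**Proposition 4.3** (see App. A.5 for proof). *There are a constant $A$ and a set $\mathcal E=\mathcal E(\eta,\varepsilon)$ of Lebesgue measure at most $e^{-1/(2\sqrt\eta)}$ with the following property. For each fixed $\kappa>0$, all sufficiently small $\eta$ and all $\delta\notin\mathcal E$, we have $T_\kappa\le N_A$. If $b>0$, then also*
$$
|m_t|\ge c\chi\,b^{(t-s)/2}|m_s|\qquad(n\le s\le t,\ \ t_1<t<T_\kappa). \tag{3}
$$

### 4.4 Growth Persists Until the Preconditioner Responds

At time $T_\kappa$ the state is still exponentially small. The next result carries its growth up to the scale $\sigma$.

**Proposition 4.4** (see App. A.6 for proof). *For $\delta\notin\mathcal E$ there are times $t_1<t_{\rm in}<t_{\rm out}\le t_1+C/h$ such that $Z_t$ is negligible on $[n,t_{\rm in}]$ and $|Z_{t_{\rm out}}|\asymp\sigma$. For $t_{\rm in}\le t\le t_{\rm out}$ and $n\le s\le t$,*
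$$
\Lambda_t\ge1+c,\qquad |Z_s|\le Ce^{-c(t-s)}|Z_t|. \tag{4}
$$

## 5. Five-Stage Characterization with Sharp Scales

We use the stage names of Bai et al. (2025).

**Theorem 5.1 (Five Stages of Adam on PL Losses;** see App. A.7 for proof**).** *Let Assumption 3.1 hold, and fix $\beta_1\in[0,1)$ and $K\ge1$. There are $c_0,\eta_0>0$ with the following property. For each $\eta\le\eta_0$ and $0\le\varepsilon\le c_0\eta$ there is a set $\mathcal E$ of measure at most $e^{-1/(2\sqrt\eta)}$ such that, for every*
$$
\delta=1-\beta_2\in[\eta^2/c_0,\,K\eta]\setminus\mathcal E,
$$
*there are times $1<t_1<t_2<t_3<t_4<t_5$ satisfying:*

*(i) **Stable Loss Decrease.** We have $t_1=\delta^{-1}\big(\log(\delta/\eta^3)+O(1)\big)$. On $[1,t_1]$ the loss decreases strictly and $\Lambda_t\le1/2$.*

*(ii) **Preconditioner Decay.** The time $t_2$ is the first with $\Lambda_t>1$, and $t_2-t_1\asymp1/\delta$. On $[t_1,t_2]$ the sharpness $\Lambda_t$ increases, $L_t\le e^{-c/\delta}$, and coordinatewise*
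$$
v_t=\big(1+O(e^{-c/\delta})\big)\beta_2^{\,t-t_1}v_{t_1}.
$$

*(iii) **Spike Onset.** The time $t_3$ is the first after $t_1$ at which a coordinate of $v_t$ increases, and $t_3-t_2\asymp1/\delta$. On $[t_2,t_3]$ we have $\Lambda_t>1$ and $L_t\le C\eta^2e^{-c(t_3-t)}$. Moreover $L_{t_3}\asymp\eta^2$.*

*(iv) **Preconditioner Growth.** We have $t_4-t_3\asymp\log(1/\delta)$, and $\Lambda_t\ge1+c$ on $[t_3,t_4]$. Some coordinate satisfies $v_{t_4,i}\ge(1+c)v_{t_4-1,i}$, and*
$$
L_{t_4}\asymp\frac{\eta^2}{1-\beta_2}.
$$

*(v) **Loss Decrease.** With $t_5=t_4+\lceil1/\delta\rceil$,*
$$
\sum_{t=t_1}^{t_5}L_t\le\frac{C\eta^2}{1-\beta_2}.
$$
*Thus $\max_{t_1\le t\le t_5}L_t\asymp\eta^2/\delta$. For $1\le k\le t_5-t_4$, the average loss over the $k$ steps after $t_4$ is at most $CL_{t_4}/k$.*

The peak exceeds the scale $\eta^2$ of a period-two oscillation at the edge of stability by a factor of order $1/(1-\beta_2)$. This quantifies the observation of Bai et al. (2025) that lowering $\beta_2$ weakens spikes. When $\delta$ is a large constant multiple of $\eta^2$, the height stays bounded away from zero as $\eta\to0$.

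In one dimension the leading constants can be found. Define
$$
\Phi(z)=\int_0^z\log\rho(u)\,\frac{du}{u}.
$$
This function decreases on $[0,z_c]$ and then increases to infinity. Let $z_\star>z_c$ be its positive zero, and set $\Omega(\beta_1)=z_\star/z_c$.

**Theorem 5.2 (Universal Overshoot in One Dimension;** see App. A.8 for proof**).** *In Theorem 5.1 let $d=1$. Let $\eta\to0$ with $\varepsilon/\eta\to0$, $\eta^2/\delta\to0$ and $\delta\notin\mathcal E$. Then*
$$
\Lambda_{t_3}\to\Omega(\beta_1),\qquad \delta(t_3-t_2)\to2\log\Omega(\beta_1),\qquad \delta\log L_{t_2}\to4\Phi(z_c).
$$
*Furthermore, there is $t_4'\in(t_4,t_4+C]$ such that*
$$
\Lambda_t\le1-c,\qquad L_t\le C\frac{\eta^2}{\delta}e^{-c(t-t_4)}\qquad(t_4'\le t\le t_4+c/\delta).
$$

**Remark 5.3 (Values of the Constants).** For $z\ge z_c$ write $z=(1+r)(1+b/r)$ with $r=\rho(z)$. Integration gives
$$
\Phi(z)=\log r\,\log z+\operatorname{Li}_2(-r)-\operatorname{Li}_2(-b/r)+\operatorname{Li}_2(b)-\pi^2/6 ,
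$$
where $\operatorname{Li}_2$ is the dilogarithm. Numerically, $\Omega(0)\approx6.30$ and $\Omega(0.9)\approx1.60$. For $\beta_1=0$, the loss at the threshold crossing is $\exp\big(-(\pi^2+o(1))/(1-\beta_2)\big)$.

**Remark 5.4 (An Exceptional Set Is Necessary).** Take $L=\theta^2/2$ and $\beta_1=\varepsilon=0$. For every small $\eta$, some $\delta\in[\eta/2,\eta]$ makes Adam land exactly on the minimizer and stay there (see App. A.9).

## 6. Conclusion and Discussion

In the range (2), decoupling produces a spike on every loss satisfying Assumption 3.1, for every momentum and for all but a very small set of $\beta_2$. The instability lasts for order $1/(1-\beta_2)$ steps and the spike has height of order $\eta^2/(1-\beta_2)$.

**Limitations.** (1) The results concern exact gradients, a constant learning rate and the first spike. (2) They are asymptotic, with constants that depend on the loss and the dimension. The scalar theorem of Bai et al. (2025) has an explicit parameter condition and uses a lagged second moment initialized at the squared gradient, so it is not literally a special case. (3) For $d\ge2$, Stage (v) gives recovery of the loss, but does not assert that $\Lambda_t$ returns below $1$. Another direction may be unstable without yet being excited. (4) The exact overshoot is proved only for $d=1$, and its value for coupled modes is left open.

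## Appendix A. Proofs of Theoretical Results

The constants are chosen in the following order: $a$, then $A$ in App. A.5, then the final window size $B$ in App. A.6, then $c_0$, and finally $\eta_0$. Estimates in a window may depend on that window unless we say otherwise. The constants $c,C$ do not depend on $c_0\le1$.

We use two facts about the ordered eigenvalues of symmetric matrices (Horn & Johnson, 2013, Ch. 4). Weyl's inequality states that $|\lambda_j(M)-\lambda_j(M')|\le\|M-M'\|$. Ostrowski's theorem implies that $\lambda_j(EME^\top)\ge\lambda_{\min}(EE^\top)\lambda_j(M)$ when $E$ is invertible and $\lambda_j(M)\ge0$.

### A.1 Preliminaries

**Geometry of the loss.** Let $C_H$ bound the Hessian in (A1). A gradient step of size $\min(1/C_H,1/|\nabla L|)$, together with $L\ge0$, gives $|\nabla L|^2\le CL$ on $\mathcal S$. Hence $L\asymp|\nabla L|^2$ there.

Along gradient flow in $\mathcal S$, (A2) gives $\frac{d}{ds}\sqrt L\le-\sqrt{\mu/2}\,|\nabla L|$. As in Karimi et al. (2016), the flow from $\theta$ therefore converges to a zero $\pi(\theta)$ of $L$, and $|\theta-\pi(\theta)|\le|\nabla L(\theta)|/\mu$.

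Let $\theta^*$ be a zero of $L$, let $H=\nabla^2L(\theta^*)$, and let $\Pi$ be the orthogonal projection onto $\ker H$. Expanding (A2) along eigenvectors shows that the spectrum of $H$ lies in $\{0\}\cup[\mu,C_H]$. For $\theta$ near $\theta^*$, expansion at $\pi(\theta)$ gives
$$
\nabla L(\theta)=H(\theta-\pi(\theta))+O\big(|\theta-\theta^*|\,|\nabla L(\theta)|\big).
$$
Consequently
$$
|\Pi\nabla L(\theta)|\le C|\theta-\theta^*|\,|\nabla L(\theta)|\qquad(\theta\in\mathcal S), \tag{5}
$$
the bound being trivial away from $\theta^*$.

**Reference step sizes.** Put $\tau_t=\sum_{s<t}\alpha_s$. The formula for $W_t$ gives
$$
\max\big(\eta,\ \eta e^{ht/2}/\sqrt K\big)\le\alpha_t\le\eta+\eta^{3/2}\sqrt{W_t},\qquad W_{t+1}=e^h(W_t+1).
$$
Summing geometric series, we get
$$
e^{ht}\le C(1+\tau_t)^2,\qquad \eta t\le1+\tau_t,\qquad \tau_t\le\eta t+C\alpha_t/h. \tag{6}
$$
Treating $t\le1/\eta$ and $t>1/\eta$ separately gives
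$$
W_t/\min(t,1/\eta)\asymp\alpha_t^2/\eta^2. \tag{7}
$$
Since $\alpha_t^2=\eta^3e^{ht}/\delta+O(\eta)$, every fixed $B>0$ satisfies
$$
hN_B=\log(B^2\delta/\eta^3)+o(1),\qquad cB\le h\tau_{N_B}\le CB, \tag{8}
$$
for small $\eta$, with $c,C$ independent of $B$. In any window it follows that $e^{ht}\asymp\delta/\eta^3\ge1/\eta$, that $\hat v_t\asymp v_t$, that $b^t$ is negligible, and that
$$
\log(W_{t+1}/W_t)=(1+o(1))h. \tag{9}
$$

**Length of a step.** We have $\hat m_t=\sum_{s\le t}w_{ts}g_s$, where the weights $w_{ts}=(1-b)b^{t-s}/(1-b^t)$ sum to $1$ and are at most $b^{t-s}$. Also $\delta\beta_2^{t-s}g_{s,i}^2\le\hat v_{t,i}$. Therefore $|\theta_{t+1}-\theta_t|\le C\sigma\le1$ for small $c_0$. In particular, (A1) applies along every step that starts in $\mathcal S$.

### A.2 Proof of Proposition 4.1

**Lower bound on $S_t$.** As long as $|\theta_s-\theta_1|\le1$ and $|g_{s,i}|\ge|g_{1,i}|/2$ for all $i$, (A3) shows that each step has length at most $C\eta$. These conditions therefore persist for $c/\eta$ steps. With (7), this gives
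$$
S_{t,i}\ge c\min(t,1/\eta),\qquad D_{t,ii}\le C\alpha_t\qquad\text{for all }t\ge1. \tag{10}
$$

**Momentum.** Suppose the iterates up to time $t\le N_a$ lie in $\mathcal S$, and put $e_t=|\hat m_t-g_t|$. Then $e_1=0$ and $e_{t+1}\le b(e_t+|g_{t+1}-g_t|)$. If $e_t\le|g_t|$, then (10) gives $|g_{t+1}-g_t|\le C_1\alpha_t|g_t|$.

Set $C_2=2C_1/(1-b)$, and take $a$ so small that $C_2a\le1$. The bound $e_t\le C_2\alpha_t|g_t|$ implies
$$
e_{t+1}\le\frac{b(C_1+C_2)}{1-C_1a}\,\alpha_t|g_{t+1}|\le C_2\alpha_{t+1}|g_{t+1}|.
$$
Thus the last assertion of the proposition holds while the iterates stay in $\mathcal S$. Taylor's formula then gives
$$
L_{t+1}\le L_t-\big(\lambda_{\min}(D_t)-C\alpha_t^2\big)|g_t|^2. \tag{11}
$$

**Upper bound on $S_t$.** We prove by induction that $\theta_t\in\mathcal S$ and $S_{t,i}\le Q\min(t,1/\eta)$, for a constant $Q\ge1$ chosen below.

Assume this for all times $s<t$. By (7), $D_{s,ii}\ge c\alpha_s/\sqrt Q$. Since gradients are bounded on $\mathcal S$, also $D_{s,ii}\ge c\eta$. If $a\sqrt Q$ is small, (11) and (A2) give
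$$
L_{s+1}\le\big(1-c\eta-c\alpha_s/\sqrt Q\big)L_s .
$$
Hence $\theta_t\in\mathcal S$, and $|g_s|^2\le C\exp(-c\eta s-c\tau_s/\sqrt Q)$ for $s\le t$. These constants do not depend on $Q$ or $a$.

Since $h\le2K\eta$, there is a constant $\gamma\in(0,1)$ with $\gamma h\le c\eta/2$. By (6),
$$
e^{(1-\gamma)hs}e^{-c\tau_s/\sqrt Q}\le C(1+\tau_s)^{2(1-\gamma)}e^{-c\tau_s/\sqrt Q}\le CQ^{1-\gamma}.
$$
It follows that
$$
S_{t,i}\le CQ^{1-\gamma}\sum_{s\le t}e^{-c\eta s/2}\le CQ^{1-\gamma}\min(t,1/\eta).
$$
Choosing $Q$ large and then $a$ small closes the induction and proves all the assertions. ∎

**Consequences.** From now on, fix $\theta^*=\pi(\theta_n)$ and $H=\nabla^2L(\theta^*)$. Iterating Proposition 4.1 and summing step lengths gives
$$
ce^{-C\tau_t}\le|g_t|\le Ce^{-c\tau_t}\quad(t\le t_1+1),\qquad |\theta_t-\theta^*|\le Ce^{-c\tau_t}\quad(t\le n). \tag{12}
$$
Also $|m_t|\asymp|g_t|$ for $t\le t_1$. By (8), $Z_t$ is negligible on $[n,t_1]$. Since $g_n\ne0$, (5) shows that $H\neq0$.

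### A.3 Proof of Proposition 4.2

Put $P_t=D_t/(1-b^t)$ and $|x|_P^2=x^\top Px$, so that $\theta_{t+1}=\theta_t-P_tm_t$. Since $S_t$ is nondecreasing, (9) and (10) give, in the window,
$$
P_{t+1}\preceq(1+Ch)P_t,\qquad P_t\preceq CI. \tag{13}
$$
The identity $(1-b)g_t=m_t-bm_{t-1}$ yields the usual heavy-ball inequality
$$
g_t^\top P_tm_t\ge|m_t|_{P_t}^2+\frac{b}{2(1-b)}\big(|m_t|_{P_t}^2-|m_{t-1}|_{P_t}^2\big).
$$
Suppose the iterates lie in $\mathcal S$ up to time $T\le N_B$. Sum Taylor's inequality over $n<t\le T$ and telescope using (13). This gives
$$
L_{T+1}+\frac12\sum_{t=n+1}^T|m_t|_{P_t}^2\le\frac{C_H}{2}\sum_{t=n+1}^T\sum_iP_{t,ii}^2m_{t,i}^2+O(e^{-c/h}).
$$
The terms on the right with $P_{t,ii}\le1/(2C_H)$ total at most $\frac14\sum_t|m_t|_{P_t}^2$.

For a coordinate $i$ having other terms, let $T_i\le T$ be the last time with $P_{t,ii}>1/(2C_H)$. Then
$$
c\delta\sum_{t=n}^{T_i}g_{t,i}^2\le v_{T_i,i}\le C\eta^2 .
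$$
Since $m_{t,i}^2\le bm_{t-1,i}^2+(1-b)g_{t,i}^2$, also $\sum_{t=n}^{T_i}m_{t,i}^2\le C\sigma^2$. Therefore
$$
L_{T+1}+\frac14\sum_{t=n+1}^T|m_t|_{P_t}^2\le C\sigma^2. \tag{14}
$$
As $\sigma^2\le c_0$, a small $c_0$ ensures $\theta_{T+1}\in\mathcal S$. By induction, (14) holds for $T=N_B$.

Let $U=\sigma^{-2}\sum_{t=n+1}^{N_B}|m_t|^2$. Proposition 4.1 gives $v_{n,i}\le C\eta^2$, so $v_{t,i}\le C\eta^2(1+U)$ in the window. Hence $P_{t,ii}\ge c/\sqrt{1+U}$, and (14) gives $U\le C\sqrt{1+U}$. Thus $U\le C$.

This bounds $v_{t,i}$ from above, and bounds $\sum_t L_t$ because $L_t\le C|Z_t|^2$. The lower bound on $v_{t,i}$ follows from (10). ∎

### A.4 The Decoupled Recurrence

Let $\bar H_t$ be the average of the Hessian over the segment from $\theta_t$ to $\theta_{t+1}$. Subtracting two consecutive momentum updates gives the exact identity
$$
m_{t+1}=\big((1+b)I-X_t\big)m_t-bm_{t-1},\qquad X_t=(1-b)\bar H_tP_t. \tag{15}
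$$
Equivalently, $Z_{t+1}=M(X_t)Z_t$, where
$$
M(X)=\begin{pmatrix}(1+b)I-X&-bI\\ I&0\end{pmatrix}.
$$
In particular, $|Z_{t+1}|\le C|Z_t|$ in any window.

Freezing $S_t$ and the Hessian defines
$$
D_t^\circ=\operatorname{diag}\Big(\frac{\eta}{\sqrt{S_n/W_t}+\varepsilon}\Big),\qquad X_t^\circ=(1-b)HD_t^\circ .
$$
The eigenvalues $z_1(t)\ge\dots\ge z_d(t)\ge0$ of $X_t^\circ$ are those of $Y_t=(1-b)H^{1/2}D_t^\circ H^{1/2}$. They are nondecreasing in $t$. The eigenvalues of $M(X_t^\circ)$ are the roots of (1) with $z=z_i(t)$.

In a window, $\sqrt{S_{n,i}/W_t}\asymp\eta/\alpha_t$ and $\varepsilon\le\eta$. By (9), each positive eigenvalue satisfies
$$
z_i(t)\asymp1,\qquad 1+ch\le z_i(t+1)/z_i(t)\le1+Ch. \tag{16}
$$
Put $\zeta_t=\sigma^{-1}\sum_{s=n}^t|Z_s|$. In any window, as long as $\zeta_t\le1$,
$$
|\theta_t-\theta^*|+\Big|\frac{S_{t,i}}{S_{n,i}}-1\Big|+\|X_t-X_t^\circ\|+\Big|\Lambda_t-\frac{z_1(t)}{z_c}\Big|\le C(\zeta_t+b^t). \tag{17}
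$$
To see this, note that $|\theta_n-\theta^*|\le C|Z_n|$ and that step $s$ has length at most $C|Z_s|$. So both $\theta_t$ and $\theta_{t+1}$ are within $C\zeta_t$ of $\theta^*$. Also $S_{n,i}\asymp1/\eta$, while
$$
S_{t,i}-S_{n,i}\le C\frac{\delta}{\eta^3}\sigma^2\zeta_t^2=\frac{C\zeta_t^2}{\eta}.
$$
The last two terms in (17) are now bounded using (A1) and Weyl's inequality for the symmetrized matrices.

### A.5 Proof of Proposition 4.3

In the next two lemmas, derivatives in $h$ are taken with $\eta$, $\varepsilon$ and all time indices fixed.

**Lemma A.1.** *We have $|\partial_h\theta_n|+|\partial_h\log S_{n,i}|\le C/\eta$.*

*Proof.* For $t\le n$ put
$$
\xi_t=\partial_h\theta_t,\qquad \bar\xi_t=\sum_{s\le t}w_{ts}\xi_s,\qquad \Xi_t=1/\eta+\max_{s\le t}|\xi_s|.
$$
By (6), (10) and (12),
$$
|\partial_h\log S_{t,i}|\le\frac{C\sum_{s\le t}e^{hs}\big(s|g_s|^2+|g_s||\xi_s|\big)}{\min(t,1/\eta)}\le C\Xi_t. \tag{18}
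$$
Also $0\le\partial_h\log W_t\le t\le(1+\tau_t)/\eta$. Hence $\|\partial_hD_t\|\le C\alpha_t(1+\tau_t)\Xi_t$.

Differentiating the update gives $\xi_1=0$ and $\xi_{t+1}=\xi_t-D_tH\bar\xi_t+f_t$, where
$$
f_t=-(\partial_hD_t)\hat m_t-D_t\sum_{s\le t}w_{ts}\big(\nabla^2L(\theta_s)-H\big)\xi_s .
$$
Use (12) and $\tau_t-\tau_s\le a(t-s)$. For small $a$ they give $|f_t|\le C\alpha_te^{-c\tau_t}\Xi_t$.

Fix $T<n$. Let $V=\sum_{t\le T}|\xi_{t+1}-\xi_t|$ and $e_t=D_tH(\xi_t-\bar\xi_t)+f_t$. The vector $x_t=H^{1/2}\xi_t$ satisfies
$$
x_{t+1}=(I-H^{1/2}D_tH^{1/2})x_t+H^{1/2}e_t .
$$
On the range of $H$, the matrix in parentheses has norm at most $1-c\alpha_t$. Summing gives $\sum_{t\le T}\alpha_t|x_t|\le C\sum_{t\le T}|e_t|$. Since $|\xi_{t+1}-\xi_t|\le C\alpha_t|x_t|+|e_t|$, we obtain $V\le C\sum_{t\le T}|e_t|$.

Moreover, $|\xi_t-\bar\xi_t|\le C\sum_{s<t}b^{t-s}|\xi_{s+1}-\xi_s|$. Hence
$$
V\le CaV+C\sum_{t\le T}|f_t|,
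$$
with $C$ independent of $a$. For small $a$ the first term is absorbed, and
$$
\Xi_{T+1}\le1/\eta+C\sum_{t\le T}\alpha_te^{-c\tau_t}\Xi_t .
$$
Because $\sum_{t\le n}\alpha_te^{-c\tau_t}\le C$, the discrete Gronwall inequality gives $\Xi_n\le C/\eta$. Together with (18), this proves the lemma. ∎

For $T>n$, consider sequences $y=(y_{n+1},\dots,y_T)$ of vectors in $\mathbb R^d$. Define the operators
$$
(\mathsf Ky)_t=(1+b)y_t-\sqrt b\,(y_{t+1}+y_{t-1}),\qquad(\mathsf Dy)_t=D_t^\circ y_t,\qquad(\mathsf Hy)_t=\nabla^2L(\theta_n)y_t,
$$
with zero boundary values in $\mathsf K$. We have $\mathsf K\succeq(1-\sqrt b)^2I$, and $\mathsf K$ commutes with $\mathsf H$. Thus
$$
\mathsf G_T=(1-b)\mathsf D^{1/2}\mathsf K^{-1}\mathsf H\mathsf D^{1/2}
$$
is symmetric. Given a constant $A$, let $\mathcal E$ be the set of $\delta$ in (2) for which some $\mathsf G_T$ with $n<T\le N_A$ has an eigenvalue within $\chi$ of $1$.

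**Lemma A.2.** *For each fixed $A$ and all small $\eta$, the measure of $\mathcal E$ is at most $e^{-1/(2\sqrt\eta)}$.*

*Proof.* Fix integers $n,T,j$. Since $\alpha_t$ increases with $h$, the admissible values of $h$ with $N_{a/2}=n$ and $T\le N_A$ form an interval.

On this interval, for $n\le t\le T$, the weights $e^{hs}$ increase in $s$. By (8),
$$
\partial_h\log W_t\ge t/2\ge c\log(1/\eta)/\eta .
$$
This exceeds the bound of Lemma A.1 by a factor tending to infinity. With $u=\sqrt{S_{n,i}/W_t}\asymp\eta$, we obtain
$$
\partial_h\log D^\circ_{t,ii}=\frac{u}{2(u+\varepsilon)}\big(\partial_h\log W_t-\partial_h\log S_{n,i}\big)\ge\frac{c\log(1/\eta)}{\eta}.
$$
Lemma A.1 also gives $\|\partial_h\mathsf H\|\le C/\eta$.

Suppose $|\lambda_j(\mathsf G_T)-1|\le\chi$ at two points $h<h'$ of the interval. First replace $\mathsf D(h)$ by $\mathsf D(h')$ and apply Ostrowski's theorem. Then replace $\mathsf H(h)$ by $\mathsf H(h')$ and apply Weyl's inequality. The result is
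$$
2\chi\ge\lambda_j(\mathsf G_T(h'))-\lambda_j(\mathsf G_T(h))\ge\frac{c\log(1/\eta)-C}{\eta}(h'-h)\ge h'-h .
$$
So each triple $(n,T,j)$ contributes a set of diameter at most $2\chi$. By (8) there are at most $d\eta^{-9}$ triples. Since $0<d\delta/dh\le1$, the measure of $\mathcal E$ is at most $2d\eta^{-9}\chi\le e^{-1/(2\sqrt\eta)}$. ∎

*Proof of Proposition 4.3.* We choose $A$ at the end, and require $c_0\le1/A$. Let $\delta\notin\mathcal E$. Throughout this proof we consider times $t\le N_A$ with $t<T_\kappa$. At these times the right side of (17) is negligible, as is $\nabla^2L(\theta_n)-H$.

**Step 1: A lower bound on the momentum.** Suppose $b>0$. The factorization
$$
\mathsf K-(1-b)\mathsf H\mathsf D=\mathsf K\mathsf D^{-1/2}(I-\mathsf G_T)\mathsf D^{1/2}
$$
shows that the operator on the left has an inverse of norm at most $C/\chi$.

Put $y_s=b^{-(s-n)/2}m_s$. Then (15) becomes
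$$
(1+b)y_s-\sqrt b\,(y_{s+1}+y_{s-1})-X_sy_s=0 .
$$
Take $t>t_1$ and $T=t-1$. The vector $y=(y_{n+1},\dots,y_{t-1})$ therefore satisfies
$$
c\chi\|y\|\le|y_n|+|y_t|+O(e^{-c/h})\|y\| .
$$
For small $a$, Proposition 4.1 gives $|g_{s+1}|\ge b^{1/4}|g_s|$ for $s\le t_1$. Hence
$$
|y_n|\le Cb^{(t_1-n)/4}|y_{t_1}|=O(e^{-c/h})\|y\| .
$$
It follows that $|y_t|\ge c\chi\|y\|$, which proves (3).

If $b=0$, then $\mathsf K=I$ and $\mathsf G_T$ is block diagonal. In this case $\delta\notin\mathcal E$ gives
$$
|1-z_i(t)|\ge\chi/2\qquad(n<t\le N_A). \tag{19}
$$

**Step 2: The flat directions.** By (5), $|\Pi g_s|=O(e^{-c/h})|g_s|$ for $s\ge n$. We claim that
$$
|\Pi m_t|=O(e^{-c/h})|m_t|\qquad(t>t_1).
$$
For $b=0$ this is immediate. For $b>0$, expand
$$
\Pi m_t=b^{t-n}\Pi m_n+(1-b)\sum_{s=n+1}^tb^{t-s}\Pi g_s .
$$
Now use $|g_s|\le C(|m_s|+|m_{s-1}|)$ and (3). The resulting bound is $C\chi^{-1}\big(b^{(t-n)/2}+e^{-c/h}\big)|m_t|$, which proves the claim.

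Let $p_t=(H^\dagger)^{1/2}m_t$, where $H^\dagger$ is the pseudoinverse. Then $m_t=H^{1/2}p_t+\Pi m_t$. For $t>t_1$ we therefore have $|p_t|\asymp|m_t|$, and (15) gives
$$
p_{t+1}+bp_{t-1}=\big((1+b)I-Y_t\big)p_t+O(e^{-c/h})|p_t|. \tag{20}
$$

**Step 3: Escape.** Suppose that $T_\kappa>N_A$. Since $\varepsilon\le\eta/A$, we have $Y_t\succeq c\alpha_tI$ on the range of $H$, with $c$ independent of $A$.

Set $\Gamma=e/\sqrt b$ if $b>0$, and $\Gamma=e$ if $b=0$. Let $t'>t_1$ be the first time with $c\alpha_{t'}\ge\Gamma+4$. By (8), $h(t'-n)$ is bounded independently of $A$, and $h(N_A-t')$ is as large as we wish when $A$ is large. From (20),
$$
|p_{t+1}|+b|p_{t-1}|\ge(\Gamma+1)|p_t|\qquad(t'\le t<N_A). \tag{21}
$$
We claim that there is $t''\in[t',t'+3/h]$ such that
$$
|p_{t''}|\ge e^{-C'/h},\qquad |p_{t+1}|\ge e|p_t|\quad(t''\le t<N_A), \tag{22}
$$
with $C'$ independent of $A$ and $\kappa$.

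*Case $b>0$.* Put $k=\lceil1/h\rceil$. If $|p_{t+1}|<|p_t|$ for all $t'\le t\le t'+k$, then (21) gives
$$
|p_{t'+k}|\le\Gamma^{-k}|p_{t'}|=e^{-k}b^{k/2}|p_{t'}|.
$$
This contradicts (3). So $|p_{t''}|\ge|p_{t''-1}|$ for some $t''\in(t',t'+k+1]$. From then on, (21) gives $|p_{t+1}|\ge\Gamma|p_t|$ by induction. The lower bound on $|p_{t''}|$ follows from (3) with $s=n$, (8) and (12). The prefactor $c\chi=e^{-o(1/h)}$ does not affect $C'$.

*Case $b=0$.* Take $t''=t'$, so that (21) gives the growth. For $t_1<t<t'$, (19) and (20) give
$$
|p_{t+1}|\ge\frac12|p_t|\prod_{i:\,z_i(t)>0}\min\big(1,|1-z_i(t)|\big).
$$
Fix $i$ and consider the values $z_i(t)$ on one side of $1$. The closest is at distance at least $\chi/2$ from $1$. By (16), the $(k+1)$-st closest is at distance at least $c\min(1,kh)$. There are $O(1/h)$ values, so the inequality $k!\ge(k/e)^k$ shows that the product of all the factors is at least $\chi^{2d}e^{-C/h}$. Only the window ending at $t'$ is involved, so $C$ does not depend on $A$. Together with (12), this proves (22).

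Finally, choose $A$ so that $h(N_A-t')>C'+3$. Then (22) gives $|p_{N_A}|\ge1$, contradicting $T_\kappa>N_A$. ∎

### A.6 Proof of Proposition 4.4

**Lemma A.3.** *Fix a bounded set of square matrices of a given size, and $\gamma\in(0,1)$. There are an integer $\ell$ and $\nu>0$ such that the following holds for every $M$ in the set and every recursion $Z_{j+1}=M_jZ_j$.*

*(a) If $\|M_j-M\|\le\nu$ for $0\le j<\ell$, then $|Z_\ell|\le(\operatorname{spr}M+\gamma)^\ell|Z_0|$, where $\operatorname{spr}$ is the spectral radius.*

*(b) Suppose $\|M_j-M\|\le\nu$ for $0\le j<2\ell$, and that $x\in[1,2]$ is at distance at least $\gamma$ from the modulus of each eigenvalue of $M$. Then $|Z_\ell|\ge x^\ell|Z_0|$ implies $|Z_{2\ell}|\ge x^\ell|Z_\ell|$.*

*Proof.* By Cramer's rule, the resolvent of $M$ is uniformly bounded at distance at least $\gamma/2$ from the spectrum. In (b), let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues inside and outside the circle of radius $x$. Cauchy's formula gives
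$$
\|M^\ell\|\le C(\operatorname{spr}M+\gamma/2)^\ell,\qquad\|M^\ell\Pi_-\|\le C(x-\gamma/2)^\ell,\qquad\|M^{-\ell}\Pi_+\|\le C(x+\gamma/2)^{-\ell},
$$
where the inverse is taken on the range of $\Pi_+$.

First let all $M_j=M$, and take $\ell$ large. Then (a) holds with an extra factor $1/2$. Also $Z_\ell=M^\ell\Pi_-Z_0+M^{-\ell}\Pi_+Z_{2\ell}$, so
$$
|Z_\ell|\le\tfrac14\big(x^\ell|Z_0|+x^{-\ell}|Z_{2\ell}|\big).
$$
Perturbing the matrices changes $Z_\ell$ and $Z_{2\ell}$ by at most $C_\ell\nu|Z_0|$. For small $\nu$, (a) still holds, and the last inequality holds with $1/2$ in place of $1/4$. This gives (b). ∎

**Step 1: A time preceded by growth.** Write $N=N_A$. Fix $\kappa_0>0$ such that $|Z_t|\le e^{-3\kappa_0/h}$ on $[n,t_1]$. Fix a constant $R\in(1,2]$ such that $R^{N-n}\le e^{\kappa_0/h}$. Define
$$
t_{\rm in}=\min\{t\ge n:|Z_t|>e^{-\kappa_0/h}R^{\,t-N}\}.
$$
On $[n,N]$ the barrier lies between $e^{-2\kappa_0/h}$ and $e^{-\kappa_0/h}$. Proposition 4.3 therefore gives $t_1<t_{\rm in}\le T_{\kappa_0}\le N$, and
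$$
e^{-2\kappa_0/h}\le|Z_{t_{\rm in}}|\le Ce^{-\kappa_0/h},\qquad|Z_s|\le R^{\,s-t_{\rm in}}|Z_{t_{\rm in}}|\quad(n\le s\le t_{\rm in}). \tag{23}
$$
Put $R'=(1+R)/2$ and $\gamma=(R-1)/(4d)$. Choose the final window so that
$$
N_B\ge N+\big(2\kappa_0/\log R'+4\big)/h .
$$
Take $\ell,\nu$ from Lemma A.3 for a fixed bounded set containing all $M(X_t^\circ)$ in this window. Let $u_k=t_{\rm in}+(k-1)\ell$ for $k\ge0$.

**Step 2: Rates that avoid the spectrum.** The numbers $\rho_i(t)=\max\{1,\rho(z_i(t))\}$ are nondecreasing in $t$. Every eigenvalue modulus of $M(X_t^\circ)$ that exceeds $1$ is among them, because the two roots of (1) have product $b$.

Set $R_1=R$. Let $R_{k+1}$ be the largest $x\le R_k$ with $|x-\rho_i(u_k)|\ge\gamma$ for all $i$. We claim that $R_k\ge R'$ for every $k$.

Each $x\in(R_{k+1},R_k]$ is within $\gamma$ of some $\rho_i(u_k)$. Assign $x$ to such an index $i$. If $x'<x$ are assigned to the same $i$, at steps $k'$ and $k$ respectively, then $k'\ge k$ and
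$$
x-x'<\rho_i(u_k)-\rho_i(u_{k'})+2\gamma\le2\gamma .
$$
Thus $(R_k,R]$ is covered by $d$ sets of diameter at most $2\gamma$. Hence $R_k\ge R-2d\gamma=R'$.

Since $R'\ge1+\gamma$, the number $R_{k+1}$ is at distance at least $\gamma$ from every eigenvalue modulus of $M(X^\circ_{u_k})$.

**Step 3: Propagation.** Let $\omega\in(0,1)$ be a small constant. Suppose that
$$
|Z_{u_j}|\ge R_j^\ell|Z_{u_{j-1}}|\quad(1\le j\le k),\qquad|Z_{u_k}|<\omega\sigma .
$$
By (23), this holds for $k=1$. These hypotheses give $u_k-t_{\rm in}\le2\kappa_0/(h\log R')$, so $u_{k+1}+\lceil1/\delta\rceil\le N_B$. Summing the geometric bounds gives $\zeta_{u_{k+1}}\le C_\ell\omega$.

By (17) and (9),
$$
\|X_t-X_{u_k}^\circ\|\le C_\ell\omega+o(1)\le\nu\qquad(u_{k-1}\le t\le u_{k+1})
$$
when $\omega$ is small. Lemma A.3(b) now gives $|Z_{u_{k+1}}|\ge R_{k+1}^\ell|Z_{u_k}|$.

The induction continues until the first $u_k$ with $|Z_{u_k}|\ge\omega\sigma$. Call this time $t_{\rm out}$. Then $|Z_{t_{\rm out}}|\asymp\sigma$ and $t_{\rm out}+\lceil1/\delta\rceil\le N_B$. Within each block, $|Z_{t+1}|\le C|Z_t|$ and the growth across the block show that $|Z_t|$ is comparable to its values at the endpoints. Together with (23), this proves the second part of (4).

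**Step 4: Sustained instability.** Apply Lemma A.3(a) on $[u_0,u_1]$. It gives $\rho_1(t_{\rm in})\ge R-\gamma>1$. Hence $z_1(t)\ge(1+c_1)z_c$ for all $t\ge t_{\rm in}$, where $c_1>0$ does not depend on $\omega$. By (17),
$$
\Lambda_t\ge1+c_1-C_\ell\omega-o(1)\qquad(t_{\rm in}\le t\le t_{\rm out}).
$$
A sufficiently small choice of $\omega$ proves the first part of (4). ∎

### A.7 Proof of Theorem 5.1

**Stage 1 (Stable loss decrease).** Proposition 4.1 and (12) give strict decrease. They also give $\Lambda_t\le Ca\le1/2$ for small $a$. The formula for $t_1$ follows from (8) and $1/h=1/\delta+O(1)$.

**Stage 2 (Preconditioner decay).** On $[n,t_{\rm in}]$, the loss and all the errors in (17) are negligible. Since $v_t=\delta e^{-ht}S_t$, this gives the formula for $v_t$.

By (16), $\Lambda_t$ increases on this interval with increments of order $h$. We have $\Lambda_{t_1}\le1/2$ and $\Lambda_{t_{\rm in}}\ge1+c$. Hence the first crossing satisfies $t_2\le t_{\rm in}$ and $t_2-t_1\asymp1/h$. Together with (4), this also shows that $\Lambda_t>1$ on $[t_2,t_{\rm out}]$.

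**Stage 3 (Spike onset).** We first show that $v_t$ eventually increases. By (4), there is a constant integer $j$ with $|Z_{t_{\rm out}-j}|\le\frac12|Z_{t_{\rm out}}|$. Iterating $Z_t=bZ_{t-1}+(1-b)(g_t,g_{t-1})$ gives
$$
|Z_{t_{\rm out}}|\le|Z_{t_{\rm out}-j}|+2\max_{t_{\rm out}-j\le s\le t_{\rm out}}|g_s| .
$$
So there is $t_4\in[t_{\rm out}-j,t_{\rm out}]$ with $|g_{t_4}|\ge c\sigma$. For some coordinate $i$ we then have $\delta g_{t_4,i}^2\ge c\eta^2$. Since $v_{t,i}\asymp\eta^2$,
$$
v_{t_4,i}\ge(1+c)v_{t_4-1,i}. \tag{24}
$$
Thus $t_3$ exists and $t_3\le t_4$.

A coordinate increases at time $t$ exactly when $g_{t,i}^2>v_{t-1,i}$. Hence $|g_t|\le C\eta$ for $t_1<t<t_3$, while $|g_{t_3}|\ge c\eta$. The first bound gives $|Z_{t_3-1}|\le C\eta$. Therefore $|Z_{t_3}|\asymp\eta$ and $L_{t_3}\asymp\eta^2$.

The state is negligible up to $t_{\rm in}$ and grows by a bounded factor per step. So $t_3-t_{\rm in}\ge c/h$, and $t_3-t_2\asymp1/h$. Taking $t=t_3$ in (4) gives the stated bound on the loss.

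**Stage 4 (Preconditioner growth).** We have $|Z_{t_{\rm out}}|/|Z_{t_3}|\asymp\delta^{-1/2}$. By (4) and the one-step bound, this ratio lies between $ce^{c(t_{\rm out}-t_3)}$ and $C^{t_{\rm out}-t_3}$. Hence $t_4-t_3\asymp\log(1/\delta)$.

The bound on $\Lambda_t$ is (4), and the jump in $v_t$ is (24). Finally, $L_{t_4}\ge c|g_{t_4}|^2\ge c\sigma^2$, and Proposition 4.2 gives the matching upper bound.

**Stage 5 (Loss decrease).** Since $t_5\le N_B$, Proposition 4.2 bounds the sum. The other two assertions follow from $L_{t_4}\asymp\sigma^2$. ∎

### A.8 Proof of Theorem 5.2

Write $z_t=X_t^\circ$. Fix $\kappa\in(0,\kappa_0)$ and put $T=T_\kappa$. Then $t_{\rm in}<T\le\min(t_3,N_A)$ for small $\eta$. We first prove that, uniformly for $n\le t<T$,
$$
h\log|m_t|=2\Phi(z_t)+o(1),\qquad h\log|Z_t|=2\Phi(z_t)+o(1). \tag{25}
$$

**Step 1: The starting point.** Fix $a'<a/2$, put $n'=N_{a'}$, and define $z_t$ for $t\ge n'$ by the same formula. By (8) and (12), the quantities $g_t$, $\theta_t-\theta^*$ and $S_t/S_n-1$ are negligible on $[n',n]$. Together with (17), this shows that $X_t-z_t$ is negligible on $[n',T)$.

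Since $\varepsilon=o(\eta)$, (9) gives, up to the end of the window,
$$
\log z_{t+1}-\log z_t=(1+o(1))h/2. \tag{26}
$$
By (8) and (12), each of $h\log|m_{n'}|$, $h\log|Z_{n'}|$ and $\Phi(z_{n'})$ is $O(a')+o(1)$, with constants independent of $a'$. Below we take limits in the order $\eta\to0$, then $\gamma\to0$, then $a'\to0$.

**Step 2: The upper bound.** Apply Lemma A.3(a) on consecutive blocks. By (26), the resulting Riemann sum gives
$$
h\log|Z_t|\le Ca'+2\int_{z_{n'}}^{z_t}\log(\rho(u)+\gamma)\frac{du}{u}+o(1).
$$
This proves the upper bounds in (25).

**Step 3: The lower bound for $b=0$.** By (19), $|m_{t+1}|/|m_t|=(1+o(1))|1-z_t|$. The two times adjacent to the crossing of $z=1$ contribute $O(\log(1/\chi))=o(1/h)$ to $\log|m_t|$. On each side of $1$, the function $\log|1-z|$ is monotone and locally integrable. Comparing the remaining sum with its integral proves the lower bound.

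**Step 4: The lower bound for $b>0$.** Put $z_\pm=(1\pm\sqrt b)^2$, so that $\rho=\sqrt b$ on $[z_-,z_+]$ and $z_+<z_c$. We take $a$ small enough that $z_{t_1}<z_-/2$. By (15), the ratios $q_t=|m_t|/|m_{t-1}|$ satisfy
$$
q_{t+1}\ge F_{X_t}(q_t),\qquad F_z(q)=|1+b-z|-b/q. \tag{27}
$$
For $z\notin[z_-,z_+]$, the increasing map $F_z$ has fixed points $b/\rho(z)<\sqrt b<\rho(z)$, and $F_z(q)>q$ between them.

Let $J$ be a compact interval disjoint from $[z_-,z_+]$, and fix $q_*$ with $\max_J(b/\rho)<q_*<\sqrt b$. The iterates of $F_z$ starting from $q_*$ increase to $\rho(z)$, uniformly on $J$. Also $X_t$ changes by $o(1)$ in a bounded number of steps. Hence, while $z_t\in J$, the inequality $q_t\ge q_*$ persists once it holds. After a bounded number of further steps it improves to $q_t\ge\rho(z_t)-\gamma$.

We apply this in three ranges.

1. For $z_t\le z_--\gamma$, Proposition 4.1 gives $q_{n'}\ge1-Ca'-o(1)>q_*$. So $q_t\ge\rho(z_t)-\gamma$, apart from a bounded number of steps.
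2. For $z_--\gamma<z_t<z_++\gamma$, inequality (3) gives the rate $\sqrt b$, up to a single factor $c\chi=e^{-o(1/h)}$.
3. For $z_t\ge z_++\gamma$, one of the first $k=\lceil\eta^{-2/3}\rceil$ ratios is at least $q_*$, unless $T$ is reached earlier. Otherwise (3) would give $(q_*/\sqrt b)^k\ge c\chi$, which is false. Since $k=o(1/h)$, (3) shows that these steps cost only a factor $e^{-o(1/h)}$. Afterwards $q_t\ge\rho(z_t)-\gamma$, apart from a bounded number of steps.

Summing logarithms and using (26) proves the lower bound. This completes the proof of (25).

**Step 5: The limits.** We have $|Z_{T-1}|\asymp e^{-\kappa/h}$, so (25) gives $2\Phi(z_{T-1})=-\kappa+o(1)$. Since $T>t_{\rm in}$, we have $z_{T-1}>z_c$. As $\Phi'(z_\star)>0$, it follows for small $\kappa$ that $z_T=z_\star+O(\kappa)+o(1)$.

Inequality (4), with $s=T$ and $t=t_3$, gives $t_3-T\le C\kappa/h+C$, with $C$ independent of $\kappa$. Letting $\kappa\to0$ yields $z_{t_3}\to z_\star$.

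Also $\zeta_{t_3}\le C\eta/\sigma\to0$ by (4), so (17) gives $\Lambda_{t_3}\to z_\star/z_c=\Omega$. Since $z_{t_2}\to z_c$, (26) gives $\delta(t_3-t_2)\to2\log\Omega$.

For the loss at $t_2$, we need $|g_{t_2}|\ge c|m_{t_2}|$. This is trivial for $b=0$. For $b>0$, Step 4 gives $q_{t_2}\ge1-2\gamma>b$ for small $\gamma$, and the bound follows from $(1-b)g_t=m_t-bm_{t-1}$. Since $L_t\asymp g_t^2$, (25) gives $\delta\log L_{t_2}\to4\Phi(z_c)$.

**Step 6: Recovery.** We have $H\ge\mu$, so $L''\ge\mu/2$ on a neighborhood of $\theta^*$ of fixed radius. In the window, gradients and steps are $O(\sigma)=o(1)$. By induction the iterates stay in this neighborhood and satisfy $|\theta_t-\theta^*|\le C\sigma$. Hence
$$
X_t=(1-b)HP_t+o(1),\qquad\Lambda_t=X_t/z_c+o(1). \tag{28}
$$
Let $u$ maximize $|m_t|$ on $[n,t_{\rm out}]$. Then $|m_u|\ge c\sigma$, $u>t_{\rm in}$ and $|m_u|\ge|m_{u-1}|$.

Fix $r\in(\sqrt b,1)$ and set $z_r=1+b+r+b/r<z_c$. As long as $X_t\ge z_r$ from time $u$ onward, (15) gives $|m_{t+1}|\ge r|m_t|$ by induction. If this lasts for $k$ steps, then
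$$
\sum_{t=u}^{u+k}|m_t|^2\ge c\sigma^2\sum_{j=0}^kr^{2j}.
$$
The left side is at most $C\sigma^2$ by App. A.3. This is a contradiction for constants $r$ close to $1$ and $k$ large.

So there is $t_4'\in[u,u+k]$ with $X_{t_4'}<z_r$. By (4) and (28), $t_4'>t_{\rm out}\ge t_4$. Also $t_4'\le t_4+C$. Now (13), (28) and $P_t\asymp1$ give
$$
c\le X_t\le z_c-c\qquad(t_4'\le t\le t_4+c/\delta).
$$
This proves the bound on $\Lambda_t$. It also gives $\rho(X_t)\le1-2\gamma$ for a constant $\gamma>0$.

By (13), the positive increments of $P_t$ have bounded sum over the window. Since $P_t$ is bounded, so is its total variation. Thus all but a bounded number of consecutive blocks of length $\ell$ satisfy the hypothesis of Lemma A.3(a). Each such block contracts $|Z_t|$ by the factor $(1-\gamma)^\ell$, and the remaining blocks contribute a bounded factor in total. Hence $|Z_t|\le C\sigma e^{-c(t-t_4)}$, which gives the bound on the loss. ∎

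### A.9 Proof of Remark 5.4

Here $\theta_{s+1}=(1-D_s)\theta_s$. Fix $t$ equal to the value of $t_1$ at $\delta=\eta/2$. The function $\delta\mapsto\max_{s\le t}D_s$ is continuous, and it is below $1$ at $\delta=\eta/2$.

For any large constant $B$, (8) provides $\delta\in[\eta/2,\eta]$ with $\alpha_t=B$. Suppose the maximum were still below $1$ at this $\delta$. Then $|\theta_s|$ would decrease up to time $t$, so the gradients would remain negligible after time $n$. This gives $S_t\asymp1/\eta$ and $D_t\ge cB$, with $c$ independent of $B$, which is a contradiction for large $B$.

By continuity, $D_s=1$ for some $s\le t$ and some $\delta\in[\eta/2,\eta]$. For that $\delta$, every iterate after time $s$ is zero. ∎
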